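# Convexity and projective rigidity of sampled analytic systems

Claude

*Autonomous unpublished manuscript*

The discrete time maximum principle is usually proved for velocity sets which are convex, or which satisfy the weaker radial condition of Ioffe and Vinter. We ask which continuous time plants meet this requirement when the control is held constant between sampling instants. The plants are analytic, have fewer inputs than states, and are studied near an equilibrium. For almost every linearization, the radial condition at a generic finite set of sampling periods, of explicit size, forces the plant to be linear up to a projective change of state and a relabelling of the controls. Under the same hypotheses, we bound the accuracy with which convex models can approximate any other plant. For single input, control affine plants with at least five states, whose linearization is controllable and has simple non-zero eigenvalues, this rigidity holds exactly when the eigenvalues together with zero form a Sidon set.

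## 1. Introduction

A digital controller acts on a plant

$$\dot x=f(x,u),\qquad x\in R^n,\ u\in R^m, \tag{1.1}$$

by holding the control constant on intervals of length $h$. Let $\Phi_h(x,u)$ be the state reached from $x$ at time $h$ under the constant control $u$. The sampled states obey

$$x_{i+1}=\Phi_h(x_i,u_i),\qquad u_i\in U,$$

and the **velocity sets** of this discrete time system are

$$Q_h(x):=\{\Phi_h(x,u):u\in U\}.$$

Throughout, $1\le m<n$, the function $f$ is real analytic on an open set containing the origin, and $f(0,0)=0$. We write $A=f_x(0,0)$ and $B=f_u(0,0)$, and we assume that $B$ has rank $m$. The letter $X$ denotes an open ball about $0\in R^n$ and $U$ a compact convex neighbourhood of $0\in R^m$, with $X\times U$ in the domain of $f$.

Halkin [5] proved the discrete time maximum principle for convex velocity sets, and Holtzman [6] for directionally convex ones. Vinter [13], following Ioffe [7], required only that the convex hull can be shrunk into the set towards the optimal velocity. One of his reasons for weakening the hypothesis was that convex models need not describe a nonlinear plant accurately when it is sampled slowly. This suggests a question. Which nonlinear plants do satisfy these hypotheses after sampling, and how accurate can a convex model be for the others?

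Linear plants satisfy them. So do their images under projective transformations of the state space, which preserve convexity. We show that, for almost every pair $(A,B)$, no other plant satisfies even the radial condition at all periods. It suffices to test

$$M:=2^m(n^2+3n+4) \tag{1.2}$$

generic periods, which may be arbitrarily long. For the same pairs $(A,B)$, the velocity sets of any other plant stay at distance at least $ch^M$ from every convex set as $h\to0$, at almost every state. These are Theorems 3.1 and 3.2.

For single input, control affine plants we identify the exceptional linearizations exactly, provided that $n\ge5$, $(A,B)$ is controllable and the eigenvalues of $A$ are simple and non-zero (Theorem 4.1). For example, the spectrum $\{-1,-3,-7,-12,-20\}$ is rigid. The spectrum $\{-1,-3,-7,-12,-19\}$ is not, because $7+12=0+19$. We also show that, for $m=1$, the number $M$ has the right order of growth in $n$ (Proposition 5.1).

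Much later work deals with the lack of convexity by weakening the conclusion of the maximum principle. One obtains a variational inequality (Bourdin and Trélat [4], Kipka and Gupta [8]) or an approximate maximum condition (Mordukhovich and Shvartsman [10]). The convexity theorems of Polyak [11] and Reißig [12] concern nonlinear images with non-empty interior, whereas our velocity sets have dimension $m<n$.

Two results are closer to ours. Arapostathis, Jakubczyk, Lee, Marcus and Sontag [1] proved that a plant is linearizable by a change of state if its sampled models are, for an open set of periods. There linearizability is a hypothesis, while here it is deduced from the shape of the velocity sets. Artstein-Avidan and Slomka [3] studied a single map which takes the lines of finitely many pencils to lines. In our problem no linearizing map is given beforehand. We compare Taylor series as in Poincaré's theory of normal forms [2], and solve the resulting linear equation by a pole argument in the generic case and by counting sums in the single input case.

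We do not treat non-analytic plants. Nor do we give an exact spectral criterion for several inputs, for $n\le4$, or for repeated or zero eigenvalues.

## 2. Convex periods

Fix $h>0$ and sets $X$, $U$ such that $\Phi_h$ is defined on $X\times U$. For $\xi\in X$ and $z\in R^n$, consider the one step problem $P(\xi,z)$:

$$\text{Minimize }\|x_1-z\|^2\quad\text{subject to}\quad x_1=\Phi_h(\xi,u),\ u\in U.$$

The endpoint is free, so the cost multiplier is non-zero, and the maximum principle for this problem asserts that

$$(z-x_1)\cdot(y-x_1)\le0\quad\text{for all }y\in Q_h(\xi). \tag{2.1}$$

We consider three conditions.

**C1:** $Q_h(x)$ is convex for all $x$ in a non-empty open subset of $X$.

**C2:** there is a point $(\bar x,\bar u)\in X\times U$ such that, for each finite set $V\subset U$, some $\alpha>0$ satisfies

$$\Phi_h(x,\bar u)+\alpha\,[\operatorname{conv}\Phi_h(x,V)-\Phi_h(x,\bar u)]\subset Q_h(x)\quad\text{for all }x\text{ near }\bar x.$$

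**C3:** for all $\xi$ in a non-empty open subset of $X$ and all $z$, some solution of $P(\xi,z)$ satisfies (2.1).

The hypotheses of Holtzman and Vinter involve a cost component as well. Deleting that component gives C1 and C2 respectively, whatever the running cost. We call $h$ a **convex period** if at least one of C1–C3 holds for some choice of $X$ and $U$.

Write $\partial_v=\sum_i v_i\,\partial/\partial u_i$ for $v\in R^m$, the derivative being taken with $x$ fixed. Define

$$\Delta_h(x;u^0,\dots,u^{m+1}):=\bigwedge_{j=1}^{m+1}\big(\Phi_h(x,u^j)-\Phi_h(x,u^0)\big),$$

$$\omega_h(x,u;v):=\partial_{u_1}\Phi_h\wedge\dots\wedge\partial_{u_m}\Phi_h\wedge\partial_v^2\Phi_h .$$

The function $\omega_h$ is a derivative of $\Delta_h$: differentiate once in the $j$th coordinate of $u^j$ for $j=1,\dots,m$, twice in $u^{m+1}$ in the direction $v$, and then set every $u^j$ equal to $u$.

**LEMMA 2.1.** *C1 and C3 are equivalent, and they imply C2. If $h$ is a convex period, then $\omega_h=0$ near the origin for all $v$.*

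**Proof.** If $Q_h(\xi)$ is convex, the nearest point to $z$ satisfies (2.1). Conversely, if $z\in\operatorname{conv}Q_h(\xi)$ and (2.1) holds, then $\|z-x_1\|^2\le0$, so $z\in Q_h(\xi)$. Thus C1 and C3 are equivalent. They imply C2 with $\alpha=1$.

Suppose C2 holds, and take $V=\{u^0,\dots,u^{m+1}\}$. The set $Q_h(x)$ is a Lipschitz image of a subset of $R^m$, so it contains no simplex of dimension $m+1$. Hence $\Delta_h(x;u^0,\dots,u^{m+1})=0$ for $x$ near $\bar x$, and by analyticity for all $x\in X$. The points $u^j\in U$ are arbitrary, so differentiation gives $\omega_h=0$. ■

We call the plant **projectively linear** if, for some linear form $\ell$ on $R^n$, the substitution $\xi=x/(1+\ell(x))$ transforms it near the origin into

$$\dot\xi=A\xi+Bw(u),$$

where $w$ is analytic and $w(u)=u+O(\|u\|^2)$. Equivalently,

$$f(x,u)=y+\ell(y)\,x,\qquad y=Ax+(1+\ell(x))Bw(u). \tag{2.2}$$

Then $f(0,u)=Bw(u)$, so $w(u)=u$ when $f$ is affine in $u$. The quadratic part of (2.2) is $g^\ell+Bw_2(u)$, where $w_2$ is the quadratic part of $w$ and

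$$g^\ell(x,u):=\ell(x)Bu+\ell(Ax+Bu)\,x .$$

For such a plant, C1 holds at every period for suitable $X$ and $U$. Indeed, a $C^2$ local diffeomorphism maps small balls onto convex sets [11], so $w(U)$ is convex when $U$ is a small ball. The velocity sets are then convex in the variable $\xi$, and the map $\xi\mapsto\xi/(1-\ell(\xi))$ preserves convexity in the half space $\ell(\xi)<1$.

We end this section with notation for the linearization. Let $\Phi^0_t(x,u)=e^{tA}x+Y(t)u$ be its flow, where $Y(t)=\int_0^te^{sA}B\,ds$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, listed with multiplicity, and put

$$\lambda_0:=0,\qquad \Lambda:=\{\lambda_0,\dots,\lambda_n\},\qquad T_j:=e^{\lambda_jt}.$$

When $\lambda_0,\dots,\lambda_n$ are distinct, we use complex linear coordinates $x_j$ in which

$$(Ax+Bu)_j=\lambda_j\zeta_j,\qquad \zeta_j:=x_j+\beta_j(u), \tag{2.3}$$

for certain linear forms $\beta_j$. The linear flow multiplies $\zeta_j$ by $T_j$, and

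$$(Y(t)v)_j=(T_j-1)\beta_j(v).$$

If moreover $m=1$ and $(A,B)$ is controllable, we scale the coordinates so that $\beta_j(u)=u$, and we put $\zeta_0=u$. The point

$$\eta(t):=(Y(t),1)$$

of $(x,u)$-space then has coordinates $\zeta_j=T_j$, $j=0,\dots,n$.

The **Sidon condition** is the requirement that the sums $\lambda_i+\lambda_j$, $0\le i\le j\le n$, be distinct. It makes the functions $T_iT_j$ linearly independent. In the controllable single input case it therefore implies:

**(Q)** a quadratic form in $(x,u)$ which vanishes at $\eta(t)$ for all $t$ is zero.

## 3. A rigidity theorem

We use either of the following hypotheses.

**H1:** $\lambda_1,\dots,\lambda_n$ are linearly independent over the rationals, and the only matrices which commute with $A$ and map the range of $B$ into itself are multiples of the identity.

**H2:** $m=1$, $n\ge4$, $f$ is affine in $u$, $(A,B)$ is controllable, and the Sidon condition holds.

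Hypothesis H1 holds for almost every $(A,B)$. For its first part, note that for each non-zero integer vector $\nu$ the product of the numbers $\sum_j\nu_{\pi(j)}\lambda_j$ over all permutations $\pi$ is a non-zero polynomial in $A$. Now fix $A$ with independent eigenvalues. For almost every $B$, any $m$ of the forms $\beta_j$ are independent. Any $m+1$ of them then satisfy a relation which is unique up to scale and has no zero coefficient. A diagonal matrix preserving the range of $B$ multiplies this relation into another one, so the corresponding $m+1$ diagonal entries are equal. The matrix is therefore scalar.

The number $M$ below is given by (1.2).

**THEOREM 3.1.** *Assume H1 or H2, and suppose that the plant is not projectively linear. Then:*

(i) *its convex periods have no accumulation point in $[0,\infty)$;*

(ii) *if the eigenvalues of $A$ are real, it has fewer than $M$ convex periods;*

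(iii) *every $M$-tuple of its convex periods belongs to a Lebesgue null set $\mathcal N\subset(0,\infty)^M$ which depends only on $A$ and $m$.*

Because $\mathcal N$ does not depend on the nonlinear terms, the periods to be tested can be chosen in advance. The next theorem limits the accuracy of convex models. We write $d_H$ for the Hausdorff distance.

**THEOREM 3.2.** *Under the assumptions of Theorem 3.1, fix $X$ and $U$. For every $x\in X$ outside the zero set of a non-zero analytic function, there exist $c>0$ and $h_0>0$ such that*

$$d_H(Q_h(x),K)\ge c\,h^M$$

*for all $0<h<h_0$ and all non-empty convex sets $K\subset R^n$.*

Both theorems are proved in Section 6. Together with Section 2, Theorem 3.1 gives the following.

**COROLLARY 3.3.** *Under H1 or H2 the following statements are equivalent.*

(a) *The plant is projectively linear.*

(b) *For every $h>0$, the convexity condition C1 holds for some $X$ and $U$.*

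(c) *The radial condition C2 holds at each period of some $M$-tuple outside $\mathcal N$.*

(d) *The maximum principle, in the form C3, holds at each period of some $M$-tuple outside $\mathcal N$.*

At a period which is not convex, the sensitivity formula of [13, Theorem 5.1] fails along with the maximum principle. Choose $\xi$ with $Q_h(\xi)$ non-convex, and $z\in\operatorname{conv}Q_h(\xi)\setminus Q_h(\xi)$. No solution of $P(\xi,z)$ has a normal multiplier, so the formula would give an empty generalized gradient. But when a vector $a$ is added to the dynamics the minimum cost becomes $\operatorname{dist}(z-a,Q_h(\xi))^2$, which is locally Lipschitz in $a$.

The second part of H1 cannot be omitted. Place the scalar plant $\dot x_1=\lambda_1x_1+x_1^3+u_1$ beside a linear plant with separate inputs, and let $U$ be a box. The velocity sets are products of convex sets, yet the combined plant is not of the form (2.2), which is quadratic in $x$.

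## 4. A spectral criterion for single input plants

For one input and at least five states, the Sidon condition is also necessary.

**THEOREM 4.1.** *Let $m=1$ and $n\ge5$. Let $(A,B)$ be controllable, and let the eigenvalues of $A$ be simple and non-zero. The following statements are equivalent.*

(a) *The Sidon condition holds.*

(b) *Every analytic control affine plant with linearization $(A,B)$, all of whose periods are convex, is projectively linear.*

*If (a) fails, the counterexample to (b) can be chosen so that $\Phi_h$ is affine in $u$ for every $h$.*

**Proof.** Theorem 3.1 under H2 shows that (a) implies (b).

Suppose (a) fails. Since $\lambda_0,\dots,\lambda_n$ are distinct, there is a relation

$$\sigma:=\lambda_a+\lambda_b=\lambda_c+\lambda_d,\qquad \{a,b\}\cap\{c,d\}=\emptyset .$$

Let $\bar j$ denote the index of the eigenvalue conjugate to $\lambda_j$. We first find a set $J\subset\{1,\dots,n\}$, closed under conjugation, whose indicator $(p_j)$, with $p_0=0$, satisfies

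$$p_a+p_b=p_c+p_d,\qquad \lambda_j\ne\sigma\ \text{ for some }j\in J. \tag{4.1}$$

If none of $a,b,c,d$ is zero, take $J=\{1,\dots,n\}$. Otherwise we may assume $d=0$, so that $\sigma=\lambda_c$. Let $I$ consist of the non-zero indices among $a,b,c$ and their conjugates. If $I\ne\{1,\dots,n\}$, let $J$ be its complement. If $I=\{1,\dots,n\}$, then $n\ge5$ forces $a,b,c$ to be non-zero and to lie in three different conjugacy classes. In that case take $J=\{a,\bar a,c,\bar c\}$. Each choice satisfies (4.1).

With our scaling, the coordinates $x_j$ and $x_{\bar j}$ of a real vector are conjugate. The vector $p$ with coordinates $p_j$ is therefore real, and $\sigma p-Ap\neq0$. Let $\rho$ be the quadratic form $\zeta_a\zeta_b-\zeta_c\zeta_d$, multiplied by $\sqrt{-1}$ if necessary so that

$$g(x,u):=\operatorname{Re}\,[\rho(x,u)(\sigma p-Ap)]$$

is not identically zero. We have $\rho(\Phi_t^0(\xi,u),u)=e^{\sigma t}\rho(\xi,u)$.

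Near the origin, define $\xi=\xi(x,u)$ by

$$x=\xi+\operatorname{Re}\rho(\xi,u)\,p .$$

For each constant $u$, this substitution transforms $\dot\xi=A\xi+Bu$ into the plant

$$f(x,u)=A\xi+Bu+\operatorname{Re}[\sigma\rho(\xi,u)]\,p,$$

whose flow is

$$\Phi_h(x,u)=\Phi_h^0(\xi,u)+\operatorname{Re}[e^{\sigma h}\rho(\xi,u)]\,p .$$

Since each $p_j$ is $0$ or $1$, (4.1) gives $\rho(sp,u)=0$ for all $s$ and $u$. Hence there are linear forms $\rho_1,\rho_2$ such that

$$\rho(x-sp,u)=\rho(x,0)+u\rho_1(x)-s\rho_2(x).$$

It follows that $\xi=x-sp$ with

$$s=\frac{\operatorname{Re}[\rho(x,0)+u\rho_1(x)]}{1+\operatorname{Re}\rho_2(x)} .$$

Thus $\xi$ and $\rho(\xi,u)$ are affine in $u$ for fixed $x$. So are $f$ and $\Phi_h$, and every period is convex.

The plant has linearization $(A,B)$ and quadratic part $g$. Also $g(\eta(t))=0$, because $T_aT_b=T_cT_d$. If the plant were projectively linear we would have $g=g^\ell$ for some $\ell$, and hence

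$$\ell(Y(t))\,B+\ell(\dot Y(t))\,Y(t)=0 .$$

The vectors $B$ and $Y(t)$ are independent for small $t>0$, so $\ell(Y(t))=0$ for these $t$. Controllability gives $\ell=0$, contrary to $g\ne0$. ■

A resonant plant with convex velocity sets need not be linear in any state coordinates. Consider

$$\dot x_1=u,\qquad \dot x_2=x_1,\qquad \dot x_3=x_2+x_1^2-2ux_2 ,$$

whose linearization is controllable and nilpotent. The quantity $x_1^2-2ux_2$ is constant while $u$ is, so $\Phi_h$ is affine in $u$. Yet, writing the plant as $f_0+uf_1$, we find $[f_1,[f_1,f_0]]=(0,0,6)$. This bracket vanishes for a linear plant.

## 5. The number of periods and the order of accuracy

For $m=1$ we have $M=2n^2+6n+8$. Quadratic growth in $n$ is unavoidable in both Theorem 3.1 and Theorem 3.2.

**PROPOSITION 5.1.** *Let $m=1$, let $(A,B)$ be controllable and satisfy the Sidon condition, and put $L=n(n+1)/2$. Each of the following properties is possessed by some analytic control affine plant with linearization $(A,B)$ which is not projectively linear.*

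(i) *Any $L-1$ periods, prescribed in advance, are convex.*

(ii) *For $x$ near $0$, the set $Q_h(x)$ is within $O(h^{L+1})$ of a segment as $h\to0$.*

**Proof.** We use a quadratic substitution of the kind appearing in [3, Example 2.1]. Let $r\neq0$ be a real quadratic form on $R^n$, and write the linear plant in the coordinates $x=\xi+r(\xi)B$. Then $\Phi_h(x,u)$ is the sum of $u^2r(Y(h))B$ and a function affine in $u$. Moreover

$$\omega_h(0,0;1)=2r(Y(h))\,Y(h)\wedge B,$$

which is not identically zero in $h$, by (Q). So the plant is not projectively linear.

The forms $r$ make up a space of dimension $L$, so we may impose $L-1$ linear conditions. For (i), require $r(Y(h))=0$ at the prescribed periods. For (ii), require the coefficients of $h^2,\dots,h^L$ in $r(Y(h))$ to vanish. ■

## 6. Proof of Theorems 3.1 and 3.2

We compare the plant with a projectively linear one, and examine the first Taylor term in which they differ. The symbol $O_k$ denotes an analytic germ in $(x,u)$ with no terms of degree less than $k$. Under H1 or H2 the numbers $\lambda_0,\dots,\lambda_n$ are distinct, so the coordinates (2.3) are available.

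For a homogeneous polynomial map $g(x,u)$ of degree $k\ge2$, with $n$ components, put

$$\Psi(t,x,u):=\int_0^te^{(t-s)A}g(\Phi_s^0(x,u),u)\,ds,$$

$$\mathcal L_tg:=Y_1(t)\wedge\dots\wedge Y_m(t)\wedge\partial_v^2\Psi,$$

where the $Y_i$ are the columns of $Y$. Thus $\mathcal L_tg$ is homogeneous of degree $k-2$ in $(x,u)$ and quadratic in $v$.

**LEMMA 6.1.** *If $f^*$ is projectively linear and $f=f^*+g+O_{k+1}$, then $\omega_t=\mathcal L_tg+O_{k-1}$ for every $t>0$.*

**Proof.** Let $\Phi^*$ be the flow of $f^*$. Gronwall's inequality gives $\Phi_s-\Phi_s^*=O_k$, uniformly for $s\in[0,t]$. Consequently

$$\frac{d}{ds}(\Phi_s-\Phi_s^*)=A(\Phi_s-\Phi_s^*)+g(\Phi_s^0,u)+O_{k+1},$$

and so $\Phi_t=\Phi_t^*+\Psi+O_{k+1}$. Hence

$$\partial_u\Phi_t=\partial_u\Phi_t^*+O_{k-1},\qquad \partial_v^2\Phi_t=\partial_v^2\Phi_t^*+\partial_v^2\Psi+O_{k-1}.$$

Now $\partial_u\Phi_t^*=Y(t)+O_1$, and the function $\omega_t$ belonging to $f^*$ vanishes by Section 2. Substitution proves the lemma. ■

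Applied to a projectively linear $f$ and a linear $f^*$, the lemma shows that

$$\mathcal L_t(g^\ell+Bw_2)=0 \tag{6.1}$$

for every $\ell$ and every quadratic map $w_2(u)$. The map $(\ell,w_2)\mapsto g^\ell+Bw_2$ is injective, since $g^\ell(x,0)=\ell(Ax)x$ and $g^\ell(0,u)=0$. The main step is a converse to (6.1).

**PROPOSITION 6.2.** *Assume H1, or assume H2 and that $g$ is affine in $u$. Suppose that $\mathcal L_tg=0$ for all $t$ and $v$. If $k=2$, then $g=g^\ell+Bw_2(u)$ for some $\ell$ and $w_2$. If $k\ge3$, then $g=Bw_k(u)$ for some polynomial map $w_k$.*

We prove this over the complex numbers. The real statement follows on taking real parts.

Call a vector $c$ a **relation** if $\sum_jc_j\beta_j=0$. When no $T_j$ equals $1$, the matrix $Y(t)$ has rank $m$, and $\mathcal L_tg=0$ says that $\partial_v^2\Psi$ lies in its range. Therefore

$$\sum_jc_jK_j=0\ \text{ for every relation }c,\qquad K_j:=\frac{\partial_v^2\Psi_j}{T_j-1}. \tag{6.2}$$

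**Proof of Proposition 6.2 under H1.** The second part of H1 extends to complex matrices, by taking real and imaginary parts. Suppose that $\beta_j=0$, or that every relation has $c_j=0$. Then the $j$th coordinate projection commutes with $A$ and maps the range of $B$ into itself, which H1 excludes. So every $\beta_j$ is non-zero, and some relation has all its entries non-zero.

By the *$u$-degree* of a polynomial we mean its degree in $u$ when it is written in the variables $(x,u)$. This degree is additive on products, and each $\zeta_j$ has $u$-degree $1$. A polynomial is annihilated by all the operators $\partial_v^2$ exactly when its $u$-degree is at most $1$.

Write $g_j=\sum_\alpha g_{j\alpha}(u)\zeta^\alpha$. By H1, $\alpha\cdot\lambda=\lambda_j$ only when $\alpha$ is the $j$th unit vector $e_j$. Integration gives

$$\Psi_j=\phi_j(T\zeta,u)-T_j\phi_j(\zeta,u)+tT_j\theta_j(u)\zeta_j,$$

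where $T\zeta=(T_1\zeta_1,\dots,T_n\zeta_n)$ and

$$\theta_j=g_{je_j},\qquad \phi_j=\sum_{\alpha\ne e_j}\frac{g_{j\alpha}(u)\,\zeta^\alpha}{\alpha\cdot\lambda-\lambda_j}.$$

The functions $t,T_1,\dots,T_n$ are algebraically independent, so we may treat them as indeterminates in (6.2).

*Step 1: poles.* Only the $j$th term of (6.2) can have a pole along $T_j=1$. Hence $\partial_v^2\Psi_j=0$ there. Write

$$\phi_j=\sum_{\alpha_j=0}\zeta^\alpha\phi_{j\alpha}(\zeta_j,u).$$

On $T_j=1$ we have

$$\Psi_j=\sum_{\alpha_j=0}(T^\alpha-1)\zeta^\alpha\phi_{j\alpha}+t\,\theta_j\zeta_j .$$

So $\theta_j\zeta_j$, and each $\zeta^\alpha\phi_{j\alpha}$ with $\alpha\ne0$, has $u$-degree at most $1$. Since $\theta_j(u)$ is homogeneous of degree $k-1\ge1$, it is zero. Likewise $\phi_{j\alpha}=0$ for $|\alpha|\ge2$. For $|\alpha|=1$, the polynomial $\phi_{j\alpha}$ depends on $x_j$ alone. Thus

$$\phi_j=\sum_{d\ne1}\psi_{jd}(u)\zeta_j^d+x_j^{k-1}\sum_{i\ne j}a_{ji}\zeta_i,$$

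with constants $a_{ji}$ and polynomials $\psi_{jd}$ homogeneous of degree $k-d$.

Put $b_j=\beta_j(v)$ and $X_j=T_j\zeta_j-\beta_j(u)$. Since $\partial_v\zeta_j=b_j$ and $\partial_vX_j=(T_j-1)b_j$, we obtain

$$\begin{aligned}K_j={}&\sum_{d\ne1}\frac{T_j^d-T_j}{T_j-1}\,\partial_v^2(\psi_{jd}\zeta_j^d)\\&+(k-1)b_j\sum_{i\ne j}a_{ji}T_i\big[(k-2)(T_j-1)b_jX_j^{k-3}\zeta_i+2b_iX_j^{k-2}\big].\end{aligned} \tag{6.3}$$

The first term in square brackets is absent when $k=2$.

*Step 2: the case $k\ge3$.* For $i\neq j$, the coefficient of $T_iT_j^{k-2}$ in $K_j$ is

$$(k-1)a_{ji}b_j\zeta_j^{k-3}\big[(k-2)b_j\zeta_i+2b_i\zeta_j\big].$$

Use a relation with no zero entry. If $k\ge4$, this monomial occurs in no other $K_l$, so $a_{ji}=0$. If $k=3$, it occurs only in $K_i$ and $K_j$. Put $P=c_ja_{ji}b_j$ and $P'=c_ia_{ij}b_i$. The coefficients of $\zeta_i$ and $\zeta_j$ then give $P+2P'=0$ and $2P+P'=0$. So again $a_{ji}=0$.

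Each $K_j$ now involves no $T_i$ other than $T_j$, so by (6.2) it is independent of $T_j$ too. For $d\ge2$ the fraction in (6.3) is a polynomial of degree $d-1$. Hence $\partial_v^2(\psi_{jd}\zeta_j^d)=0$ for $d\ge2$, and consideration of the $u$-degree gives $\psi_{jd}=0$.

What remains of (6.2) is $\sum_jc_j\partial_v^2\psi_{j0}=0$. By homogeneity, $\sum_jc_j\psi_{j0}=0$ for every relation $c$. So $(\psi_{j0})$ takes its values in the range of $(\beta_j)$. Since $g_j=-\lambda_j\psi_{j0}(u)$, we conclude that $g=Bw_k(u)$.

*Step 3: the case $k=2$.* Put $a_{jj}=\psi_{j2}$, which is a constant. Formula (6.3) becomes

$$K_j=2b_j\sum_ia_{ji}b_iT_i-\partial_v^2\psi_{j0}.$$

The coefficient of $T_i$ in (6.2) gives $\sum_jc_ja_{ji}\beta_j=0$ for every relation $c$. So the diagonal matrix with entries $a_{1i},\dots,a_{ni}$ maps the range of $(\beta_j)$ into itself, and it does the same for the range of $B$. By H1, $a_{ji}$ does not depend on $j$. As before, $(\psi_{j0})$ takes its values in the range of $(\beta_j)$.

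Thus $g$ is determined linearly by $n$ constants and a quadratic map from $C^m$ to $C^m$. The solutions (6.1) already form a space of this dimension, so there are no others. ■

For the other case, and for the theorems, we need a second description of $\partial_v^2\Psi$. Expand the Hessian of $g$ in monomials:

$$D^2g(x,u)(\eta,\eta)=\sum_{|\alpha|+|\nu|=k-2}\zeta^\alpha u^\nu\,q^{\alpha\nu}(\eta),$$

where each $q^{\alpha\nu}$ is a quadratic map of $\eta\in C^{n+m}$. Fix a monomial, and write $q=q^{\alpha\nu}$ and $\mu=\alpha\cdot\lambda$. Its coefficient in $\partial_v^2\Psi_j$ is

$$Z_j(t)=\int_0^te^{\lambda_j(t-s)+\mu s}\,q_j(Y(s)v,v)\,ds. \tag{6.4}$$

Here $q_j(Y(s)v,v)$ is a linear combination of the functions $e^{\sigma s}$ with $\sigma\in\Lambda+\Lambda$.

We also need a combinatorial lemma. Its last step concerns sets in which every element is a sum of two elements; for such sets see Lev, Nagy and Pach [9].

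**LEMMA 6.3.** *Assume the Sidon condition and $n\ge4$. Let $\gamma_0\in C$, and let $\gamma\mapsto\kappa_\gamma$ be a function on $C$ with finite support such that*

$$\kappa_{\gamma+\lambda}=\kappa_\gamma\quad\text{whenever}\quad \lambda\in\Lambda,\ \ \gamma\ne\gamma_0,\ \ \gamma+\lambda\notin\Lambda+\Lambda. \tag{6.5}$$

*Then the support is contained in $\Lambda\cup\{\gamma_0\}$.*

**Proof.** Let $\Sigma$ be the part of the support outside $\Lambda+\Lambda$, and suppose it is not empty. Take $\sigma\in\Sigma$ and $\lambda,\lambda'\in\Lambda$, and put $\gamma=\sigma-\lambda$. If $\gamma\ne\gamma_0$, two applications of (6.5) show that $\gamma+\lambda'\in\Sigma\cup(\Lambda+\Lambda)$. If $\gamma=\gamma_0$, then $\gamma+\lambda'$ lies in $\gamma_0+\Lambda$. This set then contains $\sigma$, so it has at most $n$ elements outside $\Sigma$. Hence

$$|\Sigma+(\Lambda-\Lambda)|\le|\Sigma|+\tfrac12(n+1)(n+2)+n .$$

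The Sidon condition gives $|\Lambda-\Lambda|=n(n+1)+1$. Non-empty finite subsets of an ordered group satisfy $|E+F|\ge|E|+|F|-1$, and $C$ can be ordered lexicographically. So

$$n(n+1)\le\tfrac12(n+1)(n+2)+n,$$

that is, $n^2\le3n+2$. This is false for $n\ge4$. Thus $\Sigma$ is empty.

Now let $\gamma\ne\gamma_0$ be in the support. By (6.5), $\gamma+\Lambda\subset\Lambda+\Lambda$. Suppose $\gamma\notin\Lambda$, and put $\Lambda'=\Lambda-\gamma$. Then $0\notin\Lambda'$, and for each $a\in\Lambda'$ we can choose a representation $a=b+c$ with $b,c\in\Lambda'$.

The sets $\{b,c\}$ belonging to different elements are disjoint. Indeed, $a=b+c$ and $a'=b+c'$ give $a+c'=a'+c$. By the Sidon condition $a=a'$ or $a=c$, and the latter would make $b=0$.

We thus have $n+1$ disjoint non-empty subsets of a set with $n+1$ elements, so each is a singleton. Every element of $\Lambda'$ is therefore twice an element of $\Lambda'$. This is impossible for an element of least modulus. ■

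**Proof of Proposition 6.2 under H2.** Take $v=1$, fix a monomial as in (6.4), and put $z_j=e^{-\mu t}Z_j$. By (6.2), the quotient

$$\kappa(t):=z_j(t)/(T_j-1)$$

does not depend on $j$.

*Step 1: $\kappa$ is a finite sum of exponentials.* By (6.4), $z_j(0)=0$, and $z_j$ is a combination of the $e^{\sigma t}$, $\sigma\in\Lambda+\Lambda$, plus a term $(a_j+a_j't)e^{(\lambda_j-\mu)t}$. For $i\neq j$, the terms containing the factor $t$ in $z_i(T_j-1)=z_j(T_i-1)$ give

$$a_i'T_i(T_j-1)=a_j'T_j(T_i-1).$$

Since $\lambda_i$, $\lambda_j$ and $\lambda_i+\lambda_j$ are distinct, every $a_j'$ is zero.

Let $\gamma_1,\dots,\gamma_r$ be a basis of the free abelian group generated by $\Lambda$, and put $W_i=e^{\gamma_it}$. This group contains $\mu$, so the $z_j$ belong to the ring $\mathcal R$ of Laurent polynomials in $W_1,\dots,W_r$.

The exponents $\gamma$ for which $e^{\gamma t}-1$ lies in the ideal of $\mathcal R$ generated by the $T_j-1$ form a group containing $\Lambda$. So each $W_i-1$ lies in this ideal. It follows that $y_i:=\kappa\,(W_i-1)$ is a combination of the $z_j$ with coefficients in $\mathcal R$. In particular, $y_i\in\mathcal R$ and $y_i$ vanishes at $t=0$.

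If $r=1$, this shows that $W_1-1$ divides $y_1$. If $r\ge2$, the same follows from $y_1(W_2-1)=y_2(W_1-1)$. Hence $\kappa\in\mathcal R$, and we may write $\kappa=\sum_\gamma\kappa_\gamma e^{\gamma t}$.

*Step 2: the exponents of $\kappa$.* The coefficient of $e^{(\gamma+\lambda_j)t}$ in $z_j=\kappa\,(T_j-1)$ is $\kappa_\gamma-\kappa_{\gamma+\lambda_j}$. So (6.5) holds with $\gamma_0=-\mu$. By Lemma 6.3, the exponents of $\kappa$ lie in $\Lambda\cup\{-\mu\}$.

From (6.4), $\dot Z_j-\lambda_jZ_j=e^{\mu t}q_j(\eta(t))$. Substituting $Z_j=e^{\mu t}\kappa\,(T_j-1)$ gives

$$q(\eta(t))=(\dot\kappa+\mu\kappa)\,Y(t)+\kappa B. \tag{6.6}$$

Since $g$ is affine in $u$, we have $q(0,1)=0$. Setting $t=0$ in (6.6) therefore gives $\kappa(0)=0$.

*Step 3: the case $k=2$.* Here $\mu=0$ and $q=2g$. The function $\kappa$ has exponents in $\Lambda$ and vanishes at $0$, so it lies in a space of dimension $n$. It determines $g$, by (6.6) and (Q). The maps $g^\ell$ form an $n$-dimensional space of solutions, so there are no others.

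*Step 4: the case $k\ge3$.* The exponents of $\dot\kappa+\mu\kappa$ lie in $\Lambda$. Hence $\dot\kappa+\mu\kappa=l(\eta(t))$ for a linear form $l$ on $C^{n+1}$.

Let $\pi$ be the quotient map from $C^n$ to $C^n/CB$, and put $\Pi(x,u)=\pi x$. By (6.6) and (Q),

$$\pi q(\eta)=l(\eta)\,\Pi\eta\quad\text{for all }\eta\in C^{n+1}. \tag{6.7}$$

Summing over the monomials, and writing $\chi=(x,u)$, we obtain

$$D^2(\pi g)(\chi)(\eta,\eta)=l_\chi(\eta)\,\Pi\eta,$$

where the linear form $l_\chi$ is homogeneous of degree $k-2$ in $\chi$. Setting $\eta=\chi$ and using Euler's identity, we find $\pi g(\chi)=\rho(\chi)\Pi\chi$, with $\rho$ a homogeneous polynomial of degree $k-1$. Then

$$D^2\rho(\chi)(\eta,\eta)\,\Pi\chi+2\,(D\rho(\chi)\eta)\,\Pi\eta=l_\chi(\eta)\,\Pi\eta .$$

The map $\Pi$ has rank $n-1\ge2$, so $\Pi\chi$ and $\Pi\eta$ are independent for a dense set of pairs. Thus $D^2\rho=0$, and $\rho=0$ because $k-1\ge2$.

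We have shown that $\pi g=0$. For each monomial, (6.7) now gives $l=0$, that is, $\dot\kappa+\mu\kappa=0$. Since $\kappa(0)=0$, we get $\kappa=0$. Then $q=0$ by (6.6) and (Q). Hence $g=0$. ■

**Proof of Theorem 3.1.** Let $B^+$ be a left inverse of $B$, and put $w(u)=B^+f(0,u)$. If the quadratic part of $f$ has the form $g^\ell+Bw_2$, take that $\ell$. Otherwise take $\ell=0$. Let $f^*$ be the plant (2.2) with these data.

Since $f$ is analytic and not projectively linear,

$$f=f^*+g+O_{k+1}$$

for some non-zero $g$, homogeneous of degree $k\ge2$. By construction $B^+g(0,u)=0$. Under H2 we have $w(u)=u$, so $g$ is affine in $u$.

We claim that $\mathcal L_tg$ is not identically zero. Suppose it is, and apply Proposition 6.2. If $k\ge3$, then $g=Bw_k(u)$ with $w_k=B^+g(0,\cdot)=0$, a contradiction. If $k=2$, the quadratic part of $f$ has the form $g^\ell+Bw_2$. Our construction then gives $f^*$ the same quadratic part, so $g=0$, again a contradiction.

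We can therefore choose $v$, a set $S$ of $m+1$ coordinate indices, and a monomial $\zeta^\alpha u^\nu$, such that the coefficient $\tau(t)$ of this monomial in the $S$-component of $\mathcal L_tg$ is not identically zero. By Lemma 6.1, $\tau(t)$ is a fixed linear combination of Taylor coefficients of $\omega_t$ at the origin. By Lemma 2.1, it vanishes at every convex period.

Expanding the determinant gives

$$\tau(t)=\sum_{j\in S}d_jZ_j(t)\prod_{i\in S\setminus\{j\}}(T_i-1),$$

with constants $d_j$ and with $Z_j$ as in (6.4). Write $D=d/dt$ and $\lambda_I=\sum_{i\in I}\lambda_i$. The function $Z_j$ is annihilated by $(D-\lambda_j)\prod_{\sigma\in\Lambda+\Lambda}(D-\mu-\sigma)$. Hence

$$\prod_{I\subset S}\Big[(D-\lambda_I)\prod_{\sigma\in\Lambda+\Lambda}(D-\lambda_I-\mu-\sigma)\Big]\tau=0. \tag{6.8}$$

This equation has order $2^{m+1}\big(1+\tfrac12(n+1)(n+2)\big)=M$.

The function $\tau$ is entire and non-zero, which proves (i).

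If the eigenvalues are real, so are the characteristic roots of (6.8). By repeated use of Rolle's theorem, a non-zero real solution then has fewer than $M$ real zeros. Applying this to the real or imaginary part of $\tau$ proves (ii).

For (iii), let $\tau_1,\dots,\tau_M$ be a basis of solutions of (6.8). The determinant $\det(\tau_i(h_j))$ is a non-zero analytic function on $(0,\infty)^M$, so its zero set is null. It vanishes whenever $\tau(h_1)=\dots=\tau(h_M)=0$. Equation (6.8) depends only on $A$, $S$ and $\alpha$. We take $\mathcal N$ to be the union of these zero sets over the countably many pairs $(S,\alpha)$. ■

**Proof of Theorem 3.2.** Since $\tau$ is a non-zero solution of (6.8), we have $\tau^{(r)}(0)\ne0$ for some $r<M$. The flow is jointly analytic in $(t,x,u)$, and $\tau(t)$ is a fixed combination of derivatives of $\Delta_t$ at the origin. So there are $u^0,\dots,u^{m+1}\in U$ for which the analytic function

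$$x\mapsto\partial_t^r\Delta_t(x;u^0,\dots,u^{m+1})\big|_{t=0}$$

is not identically zero on $X$. Fix $x$ outside its zero set. For small $h>0$, the simplex with vertices $\Phi_h(x,u^j)$ has $(m+1)$-dimensional volume at least $c_1h^r$, where $c_1>0$.

Put $\delta=d_H(Q_h(x),\operatorname{conv}Q_h(x))$. This number is positive, since $Q_h(x)$ cannot contain the simplex. The Lipschitz constant of $\Phi_h(x,\cdot)$ on $U$ is $O(h)$. Thus $\delta=O(h)$, and $Q_h(x)$ can be covered by $O((h/\delta)^m)$ balls of radius $\delta$. The concentric balls of radius $2\delta$ cover the simplex, whose volume is therefore $O(h^m\delta)$. It follows that

$$\delta\ge c_2h^{r-m}\ge c_2h^M$$

for some $c_2>0$ and all small $h$.

Finally, if $K$ is convex and $d_H(Q_h(x),K)<\varepsilon$, then $\operatorname{conv}Q_h(x)$ lies within $\varepsilon$ of $K$, and hence within $2\varepsilon$ of $Q_h(x)$. So $d_H(Q_h(x),K)\ge\delta/2$. ■

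## References

[1] Arapostathis A., Jakubczyk B., Lee H.-G., Marcus S. I., Sontag E. D. The Effect of Sampling on Linear Equivalence and Feedback Linearization. *Systems Control Lett.*, **13** (1989), 373–381.

[2] Arnold V. I. Geometrical Methods in the Theory of Ordinary Differential Equations. New York, Springer, 1983.

[3] Artstein-Avidan S., Slomka B. A. The Fundamental Theorems of Affine and Projective Geometry Revisited. *Commun. Contemp. Math.*, **19** (2017); arXiv:1604.01762.

[4] Bourdin L., Trélat E. Optimal Sampled-Data Control, and Generalizations on Time Scales. *Math. Control Relat. Fields*, **6** (2016), 53–94.

[5] Halkin H. A Maximum Principle of the Pontryagin Type for Systems Described by Nonlinear Difference Equations. *SIAM J. Control*, **4** (1966), 90–111.

[6] Holtzman J. M. Convexity and the Maximum Principle for Discrete Systems. *IEEE Trans. Automatic Control*, **AC-11** (1966), 30–35.

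[7] Ioffe A. D. Necessary Conditions in Nonsmooth Optimization. *Math. Oper. Res.*, **9** (1984), 159–189.

[8] Kipka R., Gupta R. The Discrete-Time Geometric Maximum Principle. *SIAM J. Control Optim.*, **57** (2019); arXiv:1707.03873.

[9] Lev V. F., Nagy J., Pach P. P. Sum-Full Sets Are Not Zero-Sum-Free. *Linear Algebra Appl.*, **625** (2021), 241–247.

[10] Mordukhovich B. S., Shvartsman I. The Approximate Maximum Principle in Constrained Optimal Control. *SIAM J. Control Optim.*, **43** (2004), 1037–1062.

[11] Polyak B. T. Convexity of Nonlinear Image of a Small Ball with Applications to Optimization. *Set-Valued Anal.*, **9** (2001), 159–168.

[12] Reißig G. Convexity of Reachable Sets of Nonlinear Ordinary Differential Equations. *Autom. Remote Control*, **68** (2007); arXiv:1211.6080.

[13] Vinter R. B. Optimality and Sensitivity of Discrete Time Processes. *Control and Cybernetics*, **17** (1988), No. 2–3.
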